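# Reliability of Partitioning over Noiseless Boolean Multi-Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the error probability can fall in the partition reservation problem of Wu, Wei, Wang, Vaidyanathan and Yuan. There, $K$ active users out of $N$ must be placed in distinct groups after $T$ non-adaptive slots on a noiseless Boolean channel. Their brute force method spends $(K^{K+1}/K!)\ln 2$ slots on each halving of its error bound. We first prove that for every $K\ge2$, with $N$ unbounded and $T\to\infty$, at least $K-1$ slots per halving are necessary. We then show that $K+o(1)$ slots suffice, where $o(1)\to0$ as $K\to\infty$. The decoder strongly colors a hypergraph of candidate active sets and lets one active user remain unidentified. With $M\ge K$ groups and error probability $\epsilon\le1/2$, the least number of slots is shown to be

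$$(1+o(1))\,K\max\Big\{\log_2\frac{K^2}{M\epsilon},\ \frac1{2\ln2}\log_2\frac{K^2}{(M-K+1)\epsilon}\Big\},$$

provided that $K\to\infty$, $K^2/(M\epsilon)\to\infty$ and $N\ge K^2/\epsilon$. Finally, for fixed $K$, unbounded $N$ and $M\ge4\cdot2^{T/(K-1)}$, we find the optimal error probability up to a constant factor.

**Index Terms:** partition information, Boolean channel, error exponent, converse, group testing.

## I. Introduction

A reservation protocol is useful only if its users can trust the schedule it produces. If two of them claim the same turn, both payloads are lost. It therefore matters how many reservation slots must be spent to make this event rare.

We consider this question in the model of Wu et al. [1]. Each of $N$ users holds a binary codeword of length $T$. The $K$ active users transmit, and everyone observes the bitwise OR. From this output the users compute a common partition of the population into $K$ groups, which should contain one active user each. The active users need not be identified.

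Describing a valid partition takes only about $\log_2(K^K/K!)$ bits, however large $N$ is. Accordingly, the brute force method of [1] has an error bound that does not grow with $N$, namely $\exp(-TK!/K^{K+1})$. Its cost per bit of reliability is exponential in $K$. The random coding method of [1] is analyzed for $K=2$, and converse bounds and larger $K$ are left open there.

Our contributions are as follows.

1. We locate the asymptotic cost of one bit of reliability, for unbounded $N$, between $K-1$ and $K+o(1)$ slots. The lower bound holds for all $K\ge2$, and the upper bound is for large $K$.
2. For large $K$ and $N$, we find the first-order trade-off among slots, groups and error probability. It is the maximum of two terms, which come from two different obstructions.
3. For every $K$, we show that the constant $K-1$ is exact if sufficiently many groups are available, or if transmissions may adapt to past outputs.

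Section II reviews related work and Section III fixes the model. Section IV gives the converse bounds. Section V gives the coding scheme for $K$ groups, and Section VI treats spare groups. Section VII compares the results with other methods, and Section VIII concludes. The proofs are in the appendices.

## II. Related Work

The information needed to describe a valid partition was studied by Hajek [3], and by Kang and Yu [4] for downlink scheduling. In those problems one encoder knows the whole active set. Transmission over the Boolean channel was introduced in [1] and extended to noisy channels, for two active users, in [2].

In distributed computing the task is called naming. Chlebus, De Marco and Talo [5] give expected time $\Theta(K\log K)$ for adaptive naming on a beeping channel.

The closest work on error exponents is by Zhang, Combes and Yang [6], who treat symmetry breaking over general multiway channels. For schemes in which users draw random names and decode all of them, they prove an upper bound on the exponent that equals $1/(K-1)$ bits for binary outputs. They also show that on other channels symmetry breaking can exceed this ceiling. Our converse proves that on the Boolean channel the ceiling binds every scheme. As in [6], we use random names, and we bound collisions of conditionally i.i.d. users by Maclaurin's inequality.

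Several of our tools come from group testing. The random design is that of Johnson, Aldridge and Scarlett [7]. The separate treatment of near and far candidate sets follows Coja-Oghlan et al. [8]. Lower bounds that use positive correlation to find items hidden by other items appear in [9]–[11], and one-sided recovery is studied in [12]. For $M=K$ and constant $\epsilon$, the upper bound of Theorem 3 also follows from [7] after hashing the users to slightly more than $K^2$ names. The counting step in Lemma 1 resembles the space bound for approximate membership [13].

## III. System Model

### A. Formulation

We write $[n]=\{1,\dots,n\}$, $\log$ for the logarithm to base 2, and $H$ for the binary entropy function. A binary word is identified with its support.

A *scheme* with $M\ge K$ groups consists of codewords $X_1,\dots,X_N\subseteq[T]$ and a decoder $g$. The active set is a uniformly random $K$-subset of $[N]$, and the output $y$ is the union of its codewords. User $i$ is placed in group $g(y,i)\in[M]$. An error occurs if two active users are placed in the same group. The case $M=K$ is the model of [1], since there a partition with an empty group always fails.

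*An Example.* Let $K=M=3$ and

$$X_1=\{1,2\},\quad X_2=\{3,4\},\quad X_3=\{2,3\},\quad X_4=\{2\},\quad X_5=\{3\}.$$

If $y=\{1,2,3,4\}$, then users 1 and 2 are active, and they hide the third active user. The partition $\{1\},\{2\},\{3,4,5\}$ is valid whoever that user is. If $K=M=4$, two users are hidden. Their three candidates must share two groups, so every partition fails for some active set.

### B. Performance Criteria

Let $P_e$ be the error probability of a scheme, and let $P^*(N,K,M,T)$ be its minimum over all schemes. The error probability that can be guaranteed for every population size is

$$P^*(K,M,T)=\sup_N P^*(N,K,M,T).$$

Let $T^*(N,K,M,\epsilon)$ be the least $T$ with $P^*(N,K,M,T)\le\epsilon$. Throughout, we put

$$\lambda=\frac{T\ln2}{K},\qquad\text{so that}\qquad e^{-\lambda}=2^{-T/K}.$$

For converse bounds we draw $U_1,\dots,U_K$ independently from the uniform distribution $\mu$ on $[N]$ and make these users active. Let $\tilde P_e$ be the probability that two of the $K$ draws receive the same group. Conditioning on whether the draws are distinct gives

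$$\tilde P_e\le P_e+\binom K2\Big/N.\tag{1}$$

*Remark:* Our constructions are randomized and have the same error probability for every active set. For each $N$, some fixed outcome of all the random choices has average error at most this value. The constructions therefore bound $P^*(K,M,T)$.

## IV. Converse Bounds

A user whose codeword is covered by the other active users has no effect on the output. The decoder then cannot react to its presence. Both of our lower bounds rest on this fact.

**Lemma 1.** *Let $1\le k<K$, $n=K-k$ and $\beta=\frac{k}{2M}2^{-T/k}$. Every scheme satisfies*

$$\tilde P_e\ge(1-2^{-k})^2\,\frac{n\beta}{1+n\beta}.$$

The proof is in Appendix A. There are only $2^TM^k$ possibilities for the union and the groups of $k$ users. It follows that, typically, a fraction at least $\beta$ of the population is covered by these users and would cause a collision by joining them. A second moment argument adds up the chances of the remaining $n$ users.

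Take $k=K-1$, note that $\beta\le1/2$, and let $N\to\infty$ in (1). This gives the following.

**Theorem 1 (Converse).** *For all $M\ge K\ge2$ and all $T$,*

$$P^*(K,M,T)\ge\frac{K-1}{12M}\,2^{-T/(K-1)}.$$

*In particular, $P^*(K,K,T)\ge\frac1{24}2^{-T/(K-1)}$.*

The second obstruction is the one in the example, where several hidden users compete for few unused groups.

**Lemma 2.** *Fix $0<\delta<1/12$. Let $K$ be sufficiently large in terms of $\delta$, let $T\le K\ln^2K$, and let $0<\epsilon\le1/2$. If*

$$\frac{K^2}{M-K+1}\,4^{-(1+4\delta)\lambda}\ge K^\delta\epsilon,$$

*then every scheme has $\tilde P_e>3\epsilon/2$.*

The proof is in Appendix B.

## V. Random Coding and Hypergraph Decoding

### A. The Codebook

The codebook consists of independent words $W_1,\dots,W_B$. Each is formed by drawing $d=\lfloor\lambda\rfloor$ slots uniformly with replacement. Every user receives an independent uniform *name* in $[B]$ and uses the word of that name.

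Fix $0<\delta<1/100$. Choose $\eta>0$ sufficiently small in terms of $\delta$. Then choose $\alpha>0$ with

$$\alpha\le\min\{\delta,\eta^2\},\qquad \alpha^\eta\le e^{-8}.$$

In the lemmas below, $K$ and $\lambda$ both exceed a constant that depends only on $\delta$.

For a set $S$ of names and $J\subseteq S$, let

$$Y(S)=\bigcup_{b\in S}W_b,\qquad u_S(J)=|Y(S)\setminus Y(S\setminus J)|.$$

For $1\le j\le K$, write $x=j/K$. A set of size $j$ is *small* if $x\le\alpha$ and *large* otherwise. A nonempty subset $J$ of a $K$-set $S$ is *weak in $S$* if $u_S(J)<\theta_{|J|}$, where

$$\theta_j=\begin{cases}\eta j\lambda,&x\le\alpha,\\[2pt] \frac T2\big(2^x-1-\frac{\alpha^2}{10}\big),&x>\alpha.\end{cases}$$

**Lemma 3.** *Fix a $K$-set $S$ of names.*

*(a) A given small subset of size $j$ is weak with probability at most $2^{-(1-\delta)j\lambda}$.*

*(b) Two given singletons are both weak with probability at most $2\cdot4^{-(1-\delta)\lambda}$.*

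*(c) The probability that some large subset is weak is at most $4^{-\lambda}$.*

The next lemma says that a subset which is not weak is hard to replace. Define

$$\psi(x)=2^x-1-x\ln2-\frac{\alpha^2}{10},\qquad
\pi_j=\begin{cases}(\lambda x^{\eta\lambda})^j,&x\le\alpha,\\[2pt] (\lambda e^{-\lambda})^j\,e^{-(K-j)\lambda\psi(x)},&x>\alpha.\end{cases}$$

Since $2^x-1-x\ln2\ge(x\ln2)^2/2$, we have $\psi(x)\ge\alpha^2/10$ for $x>\alpha$.

**Lemma 4.** *Fix the words of a set $A$ of at most $K-j$ names, and fix $y\supseteq Y(A)$ with $|y\setminus Y(A)|\ge\theta_j$. Let $J$ consist of $j$ further names with independent random words. If $J$ is small, then $\Pr(Y(A\cup J)\supseteq y)\le\pi_j$. If $J$ is large, then $\Pr(Y(A\cup J)=y)\le\pi_j$.*

Both lemmas are proved in Appendix C.

### B. The Decoder for $K$ Groups

Given $y$, a *solution* is a $K$-set $S\subseteq[B]$ with $Y(S)=y$. We distinguish the following kinds.

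- A solution is *full* if it has no weak subset.
- It is *deficient* if it has exactly one weak subset and that subset is a singleton. Its other $K-1$ names form its *core*.
- It is *regular* if it is full or deficient.
- It is *clean* if it is full and shares at most three names with every other regular solution.

The decoder assigns groups to names in three steps, and each user takes the group of its name.

1. It colors the names that lie in clean solutions so that each clean solution receives all $K$ colors. This is a strong coloring in the sense of [1]. If none exists, it colors these names arbitrarily.
2. Each remaining name that lies in a core receives its rank, from $1$ to $K-1$, in one such core.
3. All other names receive group $K$.

### C. Main Result: Achievable Error Exponent

**Theorem 2 (Achievability).** *For every $\gamma>0$ there is $K_0$ such that, for each $K\ge K_0$ and all sufficiently large $T$,*

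$$P^*(K,K,T)\le2^{-T/(K+\gamma)}.$$

The proof is in Appendix D. We take $B$ slightly below $e^\lambda$, so that names coincide with probability about $e^{-\lambda}$. The other errors are controlled as follows.

1. The true set of names fails to be regular with probability about $4^{-\lambda}$. This is negligible because $4>e$.
2. It is deficient with probability about $2^{-\lambda}$, which is too large to ignore. In that case the decoder fails only if a substantially different solution meets the true one. This costs a further factor of about $e^{-(1-\ln2)\lambda}$, and the product is $e^{-\lambda}$.
3. If it is full, other solutions may exist. With the required probability, the clean ones are few and nearly disjoint, so one partition serves them all.

## VI. Spare Groups

Define

$$\Lambda_1=\log\frac{K^2}{M\epsilon},\qquad\Lambda_2=\frac1{2\ln2}\log\frac{K^2}{(M-K+1)\epsilon},\qquad\Lambda=\max\{\Lambda_1,\Lambda_2\}.$$

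**Theorem 3 (Slots, groups and error).** *For every $\xi>0$ there is $C$ with the following property. If $M\ge K\ge C$, $0<\epsilon\le1/2$, $\Lambda_1\ge C$ and $N\ge K^2/\epsilon$, then*

$$(1-\xi)K\Lambda\le T^*(N,K,M,\epsilon)\le(1+\xi)K\Lambda.$$

The proof is in Appendix E. The two terms correspond to Lemmas 1 and 2. For $M>K$, the decoder finds a smallest set of names that explains $y$. It gives private groups to these names and lets all other names share the spare groups.

*Remark 1:* Let $M=K$ and $\epsilon=K^{-\sigma}$ with $\sigma>0$ fixed. Then

$$T^*\sim\max\Big\{1+\sigma,\frac{2+\sigma}{2\ln2}\Big\}K\log K.$$

The dominant obstruction changes at $\sigma=(2-2\ln2)/(2\ln2-1)\approx1.589$.

*Remark 2:* Fix $\epsilon\le1/2$ and let $M=K+\lfloor K^b\rfloor$ with $0\le b\le1$. Then

$$T^*\sim\max\Big\{1,\frac{2-b}{2\ln2}\Big\}K\log K.$$

Thus about $K^{0.614}$ spare groups reduce the number of slots by the factor $\ln2$. Further spare groups, up to any constant multiple of $K$, give no first-order gain.

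With sufficiently many groups, Theorem 1 is tight for every $K$.

**Theorem 4 (Many groups).** *For every $K\ge2$ there is $C_K$ such that, whenever $M\ge\max\{K,\,4\cdot2^{T/(K-1)}\}$,*

$$\frac{K-1}{12M}\,2^{-T/(K-1)}\le P^*(K,M,T)\le\frac{C_K}{M}\,2^{-T/(K-1)}.$$

The proof is in Appendix F. Here distinct names can always be given distinct groups. Decoding matters only when two names coincide, and then at most $K-1$ words are on the channel.

## VII. Comparison

We measure a method by the limiting ratio $T/\log(1/P_e)$ for unbounded $N$. The bound for the brute force method of [1] gives $(K^{K+1}/K!)\ln2$, which is of order $\sqrt K\,e^K$. Theorems 1 and 2 reduce this to $K+o(1)$ and show that it cannot go below $K-1$.

Theorem 3 also shows that the partition information understates the channel cost. At constant error and $M=K$, about $K\log e$ bits describe a valid partition, but the channel needs about $K\log K/\ln2$ slots.

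With Bernoulli$(p)$ inputs, the random coding exponent of [6] is at most $(1-p)H((1-p)^{K-1})/K$ on this channel. The numerator is at most $1-1/(2K)$ if $p\ge1/(2K)$, and at most $H(e^{-1/2})<0.97$ otherwise. So for large $K$ that guarantee costs at least $K+1/2$ slots per bit, and Theorem 2 is strictly better.

Finally, suppose that each transmission may depend on the earlier outputs.

**Proposition 1.** *For every fixed $K=M\ge2$ and unbounded $N$, the optimal error probability of adaptive schemes is $2^{-T/(K-1)+o(T)}$.*

The proof is in Appendix G. For large $K$, adaptation therefore saves at most $1+o(1)$ of the roughly $K$ slots spent on each bit.

## VIII. Conclusion

For large $K$, we have determined the cost of reliability in the noiseless partition problem to within $1+o(1)$ slots per bit, together with the first-order effect of spare groups. Two limitations remain. The exact non-adaptive exponent for $M=K$ is not determined, and Theorem 2 says nothing about small $K$. Also, our decoders use exhaustive search, and we make no claim about their efficiency.

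## Appendix A: Proof of Lemma 1

Call $U_1,\dots,U_k$ the *base*, and let $Z$ be the union of their codewords. Let $\mathcal C(z)=\{i:X_i\subseteq z\}$.

For a possible output $y$, define a set $\mathcal D(y)$ of users, which also depends on the base. If the groups $g(y,U_1),\dots,g(y,U_k)$ are distinct, $\mathcal D(y)$ consists of those $i\in\mathcal C(Z)$ for which $g(y,i)$ is one of these groups. Otherwise $\mathcal D(y)=\mathcal C(Z)$.

For $j>k$, let $y_j$ be the output of all draws except the $j$th, and put $\mathcal D_j=\mathcal D(y_j)$. This set is independent of $U_j$. If $U_j\in\mathcal D_j$, the actual output equals $y_j$ and an error occurs.

We claim that

$$\Pr(\mu(\mathcal D_j)<\beta)\le2^{-k}.\tag{2}$$

Condition on the draws outside the base, so that $y_j=Z\cup y'$ for a fixed set $y'$. Fix $z\subseteq[T]$ and consider the event $\{Z=z,\ \mu(\mathcal D_j)<\beta\}$.

If $\mu(\mathcal C(z))<\beta$, the event has probability at most $\beta^k$, because all base draws must lie in $\mathcal C(z)$.

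Otherwise, put $m_c=\mu\{i\in\mathcal C(z):g(z\cup y',i)=c\}$. The event forces the base to have distinct groups $c_1,\dots,c_k$ with $\sum_l m_{c_l}<\beta$. Each such vector contributes probability at most $\prod_l m_{c_l}\le(\beta/k)^k$, and there are at most $M^k$ vectors.

In both cases the probability is at most $(M\beta/k)^k=2^{-k-T}$. Summing over $z$ proves (2).

Let $V_j=\beta/\mu(\mathcal D_j)$ if $U_j\in\mathcal D_j$ and $\mu(\mathcal D_j)\ge\beta$, and let $V_j=0$ otherwise. Then $V_j\le1$ and

$$(1-2^{-k})\beta\le\mathbb EV_j\le\beta.$$

Suppose that $V_jV_{j'}>0$ with $j\ne j'$. Both draws then lie in $\mathcal C(Z)$. Hence $\mathcal D_j=\mathcal D_{j'}=\mathcal D(y_{jj'})$, where $y_{jj'}$ is the output with both draws omitted. The last set is independent of $(U_j,U_{j'})$, so $\mathbb EV_jV_{j'}\le\beta^2$.

With $V=\sum_{j>k}V_j$, the Cauchy–Schwarz inequality gives

$$\tilde P_e\ge\Pr(V>0)\ge\frac{(\mathbb EV)^2}{\mathbb EV^2}\ge\frac{(1-2^{-k})^2n^2\beta^2}{n\beta+n^2\beta^2}.\qquad\blacksquare$$

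## Appendix B: Proof of Lemma 2

Put $r=M-K$, $\ell=\ln^2K$ and $n=\lfloor\delta K\rfloor$. Below, $c$ denotes positive constants depending only on $\delta$. Split the draws into three batches of sizes $n$, $K-2n$ and $n$. The Harris and Efron–Stein inequalities used here can be found in [14].

### A. Hidden users

Call a slot $t$ *heavy* if $\mu\{i:t\in X_i\}>\ell/K$. The first batch covers all heavy slots with probability at least $1-Te^{-n\ell/K}=1-o(1)$.

Let $X_i^\circ$ be $X_i$ without its heavy slots. Its mean size under $\mu$ is at most $T\ell/K\le\ell^2$. Call user $i$ *thin* if $|X_i^\circ|\le\ell^3$. Thin users have measure $\tau\ge1-1/\ell$.

Let $Z$ be the union of the sets $X_i^\circ$ over the thin users in the second batch. Call a user *hidden* if it is thin and $X_i^\circ\subseteq Z$. Let $\phi$ be the measure of the hidden users. It depends only on the second batch.

### B. Mean and variance of $\phi$

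Let $p_t=\mu\{i\text{ thin}:t\in X_i^\circ\}$, so that $p_t\le\ell/K$. Suppose first that the second batch has a Poisson size with mean $k'=(1-3\delta)K$.

The multiplicities of the users are then independent, and the events $\{t\in Z\}$ are increasing in them. By Harris's inequality, a thin user $i$ is hidden with probability at least $\prod_{t\in X_i^\circ}(1-e^{-k'p_t})$. By Jensen's inequality, the mean of $\phi$ is at least

$$\tau\exp\Big(\frac1\tau\sum_{t:\,p_t>0}p_t\ln(1-e^{-k'p_t})\Big)\ge\tau\exp\Big(-\frac{T\ln^22}{\tau k'}\Big)\ge\tau\,2^{-(1+4\delta)\lambda}.$$

The first inequality uses $\ln v\,\ln(1-v)\le\ln^22$ for $0<v<1$.

Now $\phi$ is monotone in the batch, and the Poisson size exceeds $K-2n$ with probability at most $e^{-cK}$. Since $\lambda\le\ell$, the actual batch has $\mathbb E\phi\ge\frac12 2^{-(1+4\delta)\lambda}$. With $\nu=n\,\mathbb E\phi$, the hypothesis of the lemma gives

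$$\frac{\nu^2}{r+1}\ge cK^\delta\epsilon.\tag{3}$$

Let $\Delta_l$ be the decrease in $\phi$ when the $l$th draw of the second batch is deleted. At most $\ell^3$ slots leave $Z$, so $\Delta_l\le\ell^4/K$. A hidden user is affected only if the deleted draw is the sole cover of one of its slots, so $\sum_l\Delta_l\le\ell^3\phi$. The Efron–Stein inequality $\operatorname{Var}\phi\le\sum_l\mathbb E\Delta_l^2$ now yields

$$\operatorname{Var}(n\phi)\le\ell^7\nu.\tag{4}$$

### C. Completing the proof

Let $h$ be the number of hidden draws in the third batch. Given the first two batches, $h$ is binomial with parameters $n$ and $\phi$.

Suppose that the first batch covers all heavy slots. Condition on the first two batches, on the positions of the $h$ hidden draws, and on all other draws. The output is now fixed, and the groups of these $h$ draws are i.i.d. For success, they must be distinct and lie among the $r+h$ groups that the other draws leave free.

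By Maclaurin's inequality, the uniform law on those groups maximizes the chance of success. The conditional error probability is therefore at least

$$1-\prod_{i=0}^{h-1}\Big(1-\frac i{r+h}\Big).\tag{5}$$

*Case $\nu\ge\ell^8$.* By (4), $\operatorname{Var}h\le(1+\ell^7)\nu$, so $h\ge\nu/2$ with probability $1-o(1)$. For such $h$, (3) gives

$$\frac{h(h-1)}{2(r+h)}\ge c\min\Big\{\nu,\frac{\nu^2}{r+1}\Big\}\ge\ell\epsilon.$$

Hence (5) is at least $1-e^{-\ell\epsilon}$, which by concavity is at least $2\epsilon(1-e^{-\ell/2})$. Thus $\tilde P_e\ge(2-o(1))\epsilon$.

*Case $\nu<\ell^8$.* Put $v=n\phi$. The binomial law gives $\Pr(h\ge2\mid\phi)\ge c\min\{1,v\}^2$. By Cauchy–Schwarz and (4),

$$\mathbb E\min\{1,v\}\ge\mathbb E\frac v{1+v}\ge\frac{\nu^2}{\mathbb E[v(1+v)]}\ge\frac{\nu}{1+\ell^7+\nu}\ge\frac\nu{2\ell^8}.$$

For $h\ge2$, (5) is at least $(h-1)/(r+h)\ge1/(r+2)$. The first batch is independent of $h$, so (3) gives

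$$\tilde P_e\ge\frac{c\,\nu^2}{\ell^{16}(r+2)}\ge cK^\delta\ell^{-16}\epsilon>2\epsilon.\qquad\blacksquare$$

## Appendix C: Proofs of Lemmas 3 and 4

### A. Proof of Lemma 3

For $J\subseteq S$ of size $0\le j\le K$, the number of slots outside $Y(S\setminus J)$ has mean

$$T(1-1/T)^{(K-j)d}=(2^{x-1}+o(1))T,$$

uniformly in $j$ as $K,\lambda\to\infty$. It depends on at most $T$ independent draws, and changing one draw changes it by at most 1. By the bounded differences inequality [14], for fixed $\zeta>0$ it differs from $2^{x-1}T$ by more than $\zeta T$ with probability at most $2e^{-\zeta^2T}$.

(c) Take $\zeta=\alpha^2/40$. If no subset $J$, including the empty one, has such a deviation, then no large subset is weak. The failure probability is at most $2^{K+1}e^{-\zeta^2T}$. This is at most $4^{-\lambda}$, since $T\ge K\lambda$.

(a) We prove the stronger bound

$$\Pr\big(u_S(J)<3\eta j\lambda\big)\le2^{-(1-\delta)j\lambda}.\tag{6}$$

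Take $\zeta=\eta$, and note that $j\lambda\le\alpha T\le\eta^2T$. Except with probability $2e^{-j\lambda}$, we have $|Y(S\setminus J)|\le(\frac12+\eta)T$.

Expose the $jd$ draws of $J$ one at a time. Each hits an already covered slot with conditional probability at most $\frac12+2\eta$, and $u_S(J)$ counts the draws that do not. Since $3\eta j\lambda\le4\eta jd$, the probability in (6) is at most

$$2e^{-j\lambda}+2^{H(4\eta)jd}\big(\tfrac12+2\eta\big)^{(1-4\eta)jd}.$$

This proves (6) for small $\eta$ and large $\lambda$.

(b) We have $u_S(\{a,b\})\le u_S(\{a\})+u_S(\{b\})+|W_a\cap W_b|$. The last term exceeds $\eta\lambda$ with probability at most

$$2^d(d/T)^{\eta\lambda}\le(2K^{-\eta})^\lambda\le4^{-\lambda}.$$

Otherwise, two weak singletons force $u_S(\{a,b\})<3\eta\lambda$, and (6) applies with $j=2$. $\blacksquare$

### B. Proof of Lemma 4

A word made of a Poisson$(\lambda)$ number of draws misses each slot independently with probability $2^{-1/K}$. The Poisson variable equals $d$ with probability at least $1/\lambda$. So, at the cost of a factor $\lambda^j$, we may assume that $Y(J)$ misses each slot independently with probability $2^{-x}$.

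Let $u=|y\setminus Y(A)|$. For small $J$, the covering probability is then $(1-2^{-x})^u\le x^{\eta j\lambda}$.

For large $J$, the probability of equality is

$$2^{-x(T-|y|)}(1-2^{-x})^u=2^{-xT}\cdot2^{x|Y(A)|}\cdot(2^x-1)^u.$$

The first factor equals $e^{-j\lambda}$. The second is at most $e^{(K-j)\lambda x\ln2}$. For the third, $(2^{x-1}-1)^2\ge0$ gives $2^x-1\le4^{x-1}$, so

$$(2^x-1)^u\le e^{-(K-j)\lambda\cdot2u/T}.$$

Since $2u/T\ge2^x-1-\alpha^2/10$, the lemma follows. $\blacksquare$

## Appendix D: Proof of Theorem 2

### A. Regularity and rivals

This subsection applies to any codebook size $B$. Condition on the active users having distinct names, which form the set $S$. Put $\rho=K2^{-(1-\delta)\lambda}$. Then

$$\Pr(S\text{ is not regular})\le3\rho^2.\tag{7}$$

This is trivial if $\rho>1$. Otherwise Lemma 3 bounds the probability by $\sum_{j\ge2}\rho^j/j!+\rho^2+4^{-\lambda}\le3\rho^2$.

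Call a solution $S'\ne S$ a *rival* if $S'\setminus S$ is not weak in $S'$. Apply Lemma 4 with $A=S\cap S'$. Conditionally on any words for $S$,

$$\mathbb E\,\#\{\text{rivals }S':|S'\setminus S|=j\}\le\binom Kj\binom Bj\pi_j.\tag{8}$$

We also need the following fact.

$(*)$ *If $S$ and $S'\ne S$ are regular and $S'$ is not a rival, then both are deficient and they have the same core.*

Indeed, $S'\setminus S$ must be the weak singleton $\{b\}$ of $S'$. Write $S\setminus S'=\{a\}$. Then

$$u_S(\{a\})=|y\setminus Y(S\cap S')|=u_{S'}(\{b\}),$$

so $\{a\}$ is the weak singleton of $S$.

### B. Choice of the codebook size

Choose $\delta\le\gamma/5$ and put $L=\lceil1/(4\delta)\rceil$. Fix $K>3L^2$, sufficiently large in terms of $\delta$, and let $T\to\infty$. Write $f\lesssim f'$ for $f\le e^{o(\lambda)}f'$. Take

$$B=\big\lfloor e^{(1-4\delta/K)\lambda}\big\rfloor.$$

We claim that

$$B^j\pi_j\lesssim\begin{cases}e^{-\lambda},&1\le j\le K-4,\\ e^{-(1-\ln2+\delta)\lambda},&K-3\le j\le K-1,\\ e^{-4\delta\lambda},&j=K.\end{cases}\tag{9}$$

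For $x\le\alpha$, this follows from $x^\eta\le e^{-8}$. For $x>\alpha$,

$$B^j\pi_j\lesssim\exp\big(-\lambda[\,4\delta x+(K-j)\psi(x)\,]\big).$$

If $K-j\ge10/\alpha^2$, the bracket is at least 1. Otherwise, since $K$ is large, $x\ge1/2$ and $\psi(x)\ge1-\ln2-\delta>1/4$. This proves (9).

### C. Error events

Two active users have the same name with probability at most $K^2/B$. By (7), $S$ fails to be regular with probability $\lesssim4^{-(1-\delta)\lambda}\le e^{-\lambda}$. Two cases remain.

*The set $S$ is deficient.* This event depends only on the words of $S$. By Lemma 3(a), it has probability $\lesssim e^{-(\ln2-\delta)\lambda}$. By (8) and (9), the probability that $S$ is deficient and meets a rival is $\lesssim e^{-\lambda}$.

Suppose that $S$ meets no rival. By $(*)$, every regular solution that meets $S$ is deficient with the same core. So no name of $S$ lies in a clean solution or in a different core. The core of $S$ receives groups $1,\dots,K-1$ in Step 2, and its remaining name receives group $K$ in Step 3. There is no error.

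*The set $S$ is full.* By $(*)$, all other regular solutions are rivals. By (8) and (9), the probability that $S$ is full but not clean is $\lesssim e^{-\lambda}$.

Suppose that $S$ is clean and that there are $L$ other clean solutions $S_1,\dots,S_L$. The set

$$J_l=S_l\setminus(S\cup S_1\cup\dots\cup S_{l-1})$$

has at least $K-3L\ge1$ elements, and it is not weak in $S_l$.

We bound the expected number of such sequences by exposing the words of $S,J_1,\dots,J_L$ in order. At step $l$, for each size $j=|J_l|$, there are at most $2^{KL}$ choices for $S_l\setminus J_l$ and at most $B^j$ choices for $J_l$. By Lemma 4, the conditional probability that $S_l$ is a solution in which $J_l$ is not weak is at most $\pi_j$. By (9), each step contributes a factor $\lesssim e^{-4\delta\lambda}$. So such a sequence exists with probability $\lesssim e^{-4\delta L\lambda}\le e^{-\lambda}$.

If there is no such sequence, there are at most $L$ clean solutions. At most $3\binom L2\le K$ names lie in more than one of them. Give these names distinct colors, and complete the coloring inside each clean solution separately. A strong coloring therefore exists, and Step 1 separates $S$.

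Altogether, $P^*(K,K,T)\lesssim1/B$. Since $(1-4\delta/K)/K>1/(K+5\delta)$, the theorem follows. $\blacksquare$

## Appendix E: Proof of Theorem 3

Fix a small $\delta>0$. Implied constants depend only on $\delta$, and limits are taken as $K,\Lambda_1\to\infty$.

### A. Lower bound

By (1), a scheme with $P_e\le\epsilon$ has $\tilde P_e\le3\epsilon/2$.

Suppose that $T\le(1-2\delta)K\Lambda_1$, and apply Lemma 1 with $k=\lceil(1-\delta)K\rceil$. Then $T/k\le(1-\delta)\Lambda_1$, so $n\beta/\epsilon=\Omega(2^{\delta\Lambda_1})\to\infty$. Since $\epsilon\le1/2$, we obtain $\tilde P_e\ge(2-o(1))\epsilon$, a contradiction.

It remains to treat $\Lambda_2>\Lambda_1$. In that case

$$(2\ln2-1)\Lambda_2<(2\ln2)\Lambda_2-\Lambda_1=\log\frac M{M-K+1}\le\log K.$$

Hence $\Lambda_2\le3\log K$. Since $\Lambda_2\to\infty$, the same display forces $M<2K$. So $Q=K^2/((M-K+1)\epsilon)$ is at least $K$.

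If $T\le(1-5\delta)K\Lambda_2$, then $T\le K\ln^2K$ and

$$\frac{K^2}{M-K+1}\,4^{-(1+4\delta)\lambda}\ge\epsilon Q\cdot Q^{-(1-\delta)}\ge K^\delta\epsilon.$$

Lemma 2 again gives a contradiction.

### B. Upper bound

We prove that, for large $K$ and $\lambda$ and all $M\ge K$,

$$P^*(K,M,T)=O\Big(\frac{K^2}Me^{-(1-\delta)\lambda}+\frac{\rho^2}{M-K+1}\Big),\qquad\rho=K2^{-(1-\delta)\lambda}.\tag{10}$$

For $T=\lceil(1+2\delta)K\Lambda\rceil$, the right side is $O(\epsilon2^{-\delta\Lambda/2})$. So (10) implies the upper bound.

Take $B=\lceil Ke^{(1-\delta)\lambda}\rceil$. Then $\binom Kj\binom Bj\le(2e^2x^{-2}e^{(1-\delta)\lambda})^j$. For $x\le\alpha$ we have $x^{\eta\lambda-2}\le e^{-4\lambda}$, so $\binom Kj\binom Bj\pi_j\le e^{-2j\lambda}$. For $x>\alpha$, this product is at most $e^{-\delta j\lambda/2}$. Hence

$$\sum_{j=1}^K\binom Kj\binom Bj\pi_j\le4^{-\lambda}.\tag{11}$$

*The case $M=K$.* Use the decoder of Section V. By $(*)$, it succeeds if the names are distinct, $S$ is regular and there is no rival. So (7), (8) and (11) give (10).

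*The case $M>K$.* Put $m=\max\{1,\lfloor M/(2K)\rfloor\}$ and $s=M-Km$. Then

$$m\ge\frac M{4K},\qquad s\ge\max\Big\{m,\frac{M-K+1}2\Big\}.$$

The decoder selects, by a fixed rule, a smallest set $\hat S$ of names with $Y(\hat S)=y$. Each name in $\hat S$ receives $m$ private groups, and all other names share $s$ further groups. Each user picks a group uniformly and independently from those available to its name.

Condition on the set $S$ of active names, which may now have fewer than $K$ elements. For the analysis, extend $S$ to a $K$-set $S^+$ using independent words from outside the codebook. In this case, "weak" means weak in $S^+$. Note that $u_S(J)\ge u_{S^+}(J)$ for $J\subseteq S$.

By Lemma 3(c), Lemma 4 and (11), the following hold except with probability $2\cdot4^{-\lambda}$.

- No large subset is weak.
- Suppose that $J\subseteq S$ is nonempty and not weak, and that $J'\subseteq[B]\setminus S$ has the same size. Then $Y((S\setminus J)\cup J')$ does not contain $y$ if $J$ is small, and does not equal $y$ if $J$ is large.

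Assume both. Put $D=S\setminus\hat S$ and $D'=\hat S\setminus S$. By minimality, $|D'|\le|D|$.

If $|D'|>\alpha K$, then $J'=D'$ and any $J\subseteq D$ of the same size contradict these properties. So $|D'|\le\lfloor\alpha K\rfloor$.

If $D\neq\emptyset$, take $J\subseteq D$ of size $\min\{|D|,\lfloor\alpha K\rfloor\}$, and enlarge $D'$ to a set $J'\subseteq[B]\setminus S$ of that size. Then $(S\setminus J)\cup J'$ contains $\hat S$, so $J$ must be weak.

Let $w$ be the largest size of a small weak subset, with $w=0$ if there is none. We have shown that $w\ge\alpha|D|/2$, and that $w\ge2$ whenever $|D|\ge2$. Lemma 3(a) gives $\Pr(w=j)\le(e\rho/j)^j$. Splitting the sum at $j=2e\rho$,

$$\mathbb E\big[w^2\,\mathbf 1\{w\ge2\}\big]\le4e^2\rho^2+e^2\rho^2\sum_{j\ge2}2^{-(j-2)}=6e^2\rho^2.$$

The exceptional event contributes at most $2K^24^{-\lambda}\le2\rho^2$ to $\mathbb E|D|^2$. Therefore

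$$\mathbb E\big[|D|(|D|-1)\big]=O(\rho^2).\tag{12}$$

Now fix two active users. They have the same name and the same group with probability at most $1/(Bm)$.

If their names differ, they can collide only when both names lie in $D$, and then they do so with probability $1/s$. The set $D$ is determined by the codebook and $S$. Given these, all ordered pairs of distinct elements of $S$ are equally likely as the names of the two users. Also,

$$\Pr(|S|<K/2)\le2^K(K/B)^{K/2}\le4^{-\lambda}.$$

By (12), the second kind of collision thus has probability $O(\rho^2/(K^2s))$. A union bound over the pairs proves (10). $\blacksquare$

## Appendix F: Proof of Theorem 4

The lower bound is Theorem 1. For the upper bound, put $q=2^{-1/(K-1)}$ and $B=\lceil q^{-T}\rceil$, so that $B\le M/2$. Use $B$ independent words, each of which misses each slot independently with probability $q$. Give the users independent uniform names.

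Let $\mathcal L$ be the union of all sets $S'$ of at most $K-1$ names with $Y(S')=y$. Give each name outside $\mathcal L$ one private group. Give each name in $\mathcal L$ a total of $\lfloor M/(2|\mathcal L|)\rfloor\ge M/(4|\mathcal L|)$ private groups. Each user picks uniformly and independently among the groups of its name.

Only users with the same name can collide, and their name then lies in $\mathcal L$. Hence

$$P_e\le\binom K2\frac4{BM}\,\mathbb E\big[|\mathcal L|\ \big|\ \text{two given active users have the same name}\big].\tag{13}$$

Under this conditioning, the set $S$ of active names has size $K-1-a$ with probability $O_K(B^{-a})$. Fix such an $S$. Consider a set $S'$ with $|S'|\le K-1$, and put $j=|S'\setminus S|$ and $j'=|S\setminus S'|$. Then $j'\ge j-a$.

Since $q^{|S|},q^{|S'|}\ge1/2$, the sets $Y(S)$ and $Y(S')$ differ in a given slot with probability

$$q^{|S|}(1-q^j)+q^{|S'|}(1-q^{j'})\ge1-q^{j-a}.$$

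They are therefore equal with probability at most $q^{(j-a)T}=O_K(B^{a-j})$. There are $O_K(B^j)$ such sets $S'$ for each $j$, so $\mathbb E[|\mathcal L|\mid S]=O_K(B^a)$. Averaging over $a$ shows that the expectation in (13) is $O_K(1)$. $\blacksquare$

## Appendix G: Proof of Proposition 1

For the converse, repeat Appendix A with $k=K-1$. Let $Z$ be the output produced by the base alone. Let $\mathcal C(z)$ be the set of users who, when fed the output sequence $z$, are silent in every slot where $z$ is zero. The base lies in $\mathcal C(Z)$. By induction on the slots, adding a member of $\mathcal C(Z)$ does not change the output. These are the only channel properties used when $k=K-1$, so Theorem 1 holds for adaptive schemes.

For achievability we use standard bitwise arbitration. Maintain a division of the active users into numbered nonempty classes, starting with a single class. In each phase, every class receives $L+1$ slots.

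In the first $L$ slots, its members send fresh fair bits. A member that sends 0 and observes 1 withdraws from the rest of these slots, so at least one member never withdraws. In the last slot, the withdrawn members send 1. If there are any, they become a new class. Once there are $K$ classes, these are the groups.

Until then, a phase takes at most $(K-1)(L+1)$ slots. It creates no new class with conditional probability at most $2^{-L}$. After $n$ phases the error probability is therefore at most $(n+1)^K2^{-L(n-K)}$. Take $L=\lfloor\sqrt T\rfloor$ and $n=\lfloor T/((K-1)(L+1))\rfloor$. $\blacksquare$
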